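# EXACT COST AND ACCURACY OF SEQUENTIAL NONPARAMETRIC AGE REPLACEMENT POLICIES

Claude

*Autonomous unpublished manuscript*

Running Heading: Cost and accuracy in age replacement

AMS 2020 Subject Classification: Primary 90B25; Secondary 62L05, 62G20.

Keywords and phrases: age replacement policy, sequential design, censoring, regret, adaptive estimation, exact constants.

## ABSTRACT

An age replacement policy that is learned in service censors the data from which the optimal age $\phi$ must be estimated. Suppose that the long-run cost has a unique, finite, nondegenerate minimum, and that the lifetime density has unknown Hölder or Sobolev smoothness $\beta>1$ near $\phi$. Fix $0\le\kappa<1$. Among procedures that have excess cost at most $n^{\kappa+o(1)}$ and mean square error at most $n^{-1+o(1)}$ at infinitely smooth densities, we find the local minimax mean square error about such a density, with its exact constant. The constant is that of estimation at a boundary when $\kappa\le(2\beta-2)/(2\beta+1)$ and that of uncensored sampling when $\kappa\ge(2\beta-1)/(2\beta+1)$. Otherwise it lies strictly between the two. For each $\kappa$, one procedure attains it in all these smoothness classes. For $\kappa=0$ the procedure also attains the exact local minimax excess cost, under the same restriction. If the density has $r\ge2$ continuous derivatives, its data yield an asymptotically normal estimator with the rate of Frees and Ruppert (1985) and no asymptotic bias.

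## §1 Introduction and Summary

A unit with continuous life distribution $F$ and survival function $S=1-F$ is exchanged for a new one either when it fails, at cost $C_1$, or when it reaches a planned age $t$, at a smaller cost $C_2>0$. Successive lifetimes $X_1,X_2,\dots$ are independent with law $F$. With $c=C_1-C_2$, the long-run cost per unit time is

$$R(t)=\{C_2+cF(t)\}\Big/\int_0^tS(y)\,dy,\qquad 0<t\le\infty \tag{1.1}$$

(Barlow and Proschan, 1965). Let $\phi=\phi(F)$ minimize $R$.

When $F$ is unknown, a *policy* chooses the planned age $T_i\in(0,\infty]$ from earlier observations, possibly with randomization. It then observes $Z_i=\min(X_i,T_i)$ and $\delta_i=I(X_i\le T_i)$. Its excess cost, or regret, is

$$\mathrm{Reg}_n(F)=E\sum_{i\le n}\{C_2+c\delta_i-R(\phi)Z_i\}=E\sum_{i\le n}D(T_i), \tag{1.2}$$

where $D(t)=\{R(t)-R(\phi)\}\int_0^tS$ lies in $[0,C_1]$.

Arunkumar (1972) estimated $\phi$ from complete lifetimes. Bather (1977) gave a sequential rule whose average cost converges to $R(\phi)$; see also Aras, Whitaker and Wu (1993). Frees and Ruppert (1985, Theorem 3.2) used stochastic approximation to obtain a normal limit, biased in general, at the rate $n^{-r/(2r+1)}$. Their policy must know the number $r$ of derivatives of the density. It keeps every unit in service beyond the current estimate by an amount of order $n^{-1/(2r+1)}$. For $r\ge2$ its regret is therefore at least of order $n^{(2r-1)/(2r+1)}$, which worsens as $r$ grows. Recent work on learning in maintenance includes Ganesaraman and Kulkarni (2026), on block replacement with finitely many intervals, and Moradi et al. (2026), who observe degradation.

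In estimation at a point from a fixed design, unknown smoothness costs a logarithmic factor (Lepski, 1990; Brown and Low, 1996). Exact constants were found by Lepski and Spokoiny (1997), Tsybakov (1998), Butucea (2001) and Klemelä and Tsybakov (2001). They come from optimal recovery problems of the kind studied by Donoho (1994). For bandits, Bubeck, Munos and Stoltz (2011) showed that regret and terminal accuracy conflict, and Locatelli and Carpentier (2018) and Hadiji (2019) showed that unknown smoothness costs a power of $n$ in regret.

This paper determines how much accuracy a given excess cost buys in age replacement. Fix $0\le a<1/3$ and $a\le\kappa<1$. We require of a policy and estimators $\hat\phi_n$ that

$$E_F(\hat\phi_n-\phi)^2\le n^{a-1+o(1)}\quad\text{and}\quad \mathrm{Reg}_n(F)\le n^{\kappa+o(1)} \tag{1.3}$$

when the minimum of $R$ is unique, finite and nondegenerate and the density is infinitely differentiable near $\phi$. For smoothness $\beta>1$, put $\gamma=1/(2\beta+1)$ and suppose $\gamma>a$. We show that the local minimax mean square error is then asymptotic to $V(\log n/n)^{1-\gamma}$, and we identify $V$. There are three regimes.

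- For $\kappa\le1-3\gamma+a$, extra cost buys nothing.
- For $\kappa\ge1-2\gamma$, one does as well as by running every unit to failure.
- In between, $V$ takes intermediate values. They are attained by prolonging service only after the censored data have given a warning.

For $\kappa=a$ we also find the exact local minimax regret. In particular, in the setting of Frees and Ruppert with any $r\ge2$, a policy that does not know $r$ has regret $o\{n^{1/(2r+1)}(\log n)^{2r/(2r+1)}\}$ and still supports a centered normal limit at their rate.

The extremal problem that determines $V$ is introduced in §2. The procedure and the theorems are in §3, and §4 evaluates the extreme constants for Sobolev classes. The results of §3 are proved in §5.

## §2 A preliminary result

Let $\beta>1$, $r=\lfloor\beta\rfloor$ and $\gamma=1/(2\beta+1)$. On an open interval $I$, let $\rho$ be either the Hölder seminorm

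$$\rho(w;I)=\operatorname*{ess\,sup}_{s,t\in I}|w^{(r)}(s)-w^{(r)}(t)|/|s-t|^{\beta-r}$$

or, if $\beta=m-1/2$ for an integer $m\ge2$, the Sobolev seminorm $\|w^{(m)}\|_{L^2(I)}$. For integer $\beta$ the former is the oscillation of $w^{(r)}$. Write $\rho(w)=\rho(w;\mathbb R)$.

In each case $\rho$ dominates the Hölder seminorm, vanishes on polynomials of degree at most $r$, and is lower semicontinuous under locally uniform convergence. It is invariant under translations, reflection and the dilations $w\mapsto y^\beta w(\cdot/y)$. Subtracting a polynomial and using the equivalence of norms on polynomials gives, for bounded $I$,

$$\max_{j\le r}\|w^{(j)}\|_{L^\infty(I)}\le K\Big\{\rho(w;I)+\int_I|w|\Big\}, \tag{2.1}$$

where $K$ depends on $\beta$ and the length of $I$.

Put $p(w)=\int_0^\infty w^2$ and $q(w)=\int_{-\infty}^0w^2$. For $0\le\tau\le1$ define

$$\mathcal I_\tau(p,q)=p+(1-\tau/p)^+q,\qquad \omega_\tau=\sup\{|w(0)|:\ \rho(w)\le1,\ \mathcal I_\tau(p(w),q(w))\le1\}. \tag{2.2}$$

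Here $0\cdot\infty=0$ and $\mathcal I_\tau(0,q)=0$. The function $\mathcal I_\tau$ is nondecreasing in $p$ and $q$. It is the information gathered in unit time by an observer who sees only the positive half-line until information $\tau$ has accrued, and the whole line afterwards. Thus $\omega_1$ and $\omega_0$ are the optimal recovery constants of the half-line and the line.

**Theorem 2.1.** *We have $0<\omega_0\le\omega_1<\infty$ and*

$$(1+\tau)^{1-\gamma}\omega_0^2\le\omega_\tau^2\le\{(1+\tau)/2\}^{1-\gamma}\omega_1^2 .$$

*In particular, $\omega_0<\omega_\tau<\omega_1$ for $0<\tau<1$.*

**Proof.** A small smooth bump shows that $\omega_0>0$, and (2.1) shows that $\omega_1<\infty$. By scaling and reflection, if $\rho(w)\le L$ with $L>0$, then

$$w(0)^2\le\omega_1^2L^{2\gamma}\min\{p(w),q(w)\}^{1-\gamma}. \tag{2.3}$$

If $w$ is admissible in (2.2) and $y=\min(p,q)$, then $y+(y-\tau)^+\le1$. Hence $y\le(1+\tau)/2$, which gives the upper bound.

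If $w$ is admissible for $\tau=0$ and $w(0)\ne0$, its even part has $\rho\le1$ and $p=q\le1/2$. Dilating the even part with $y^{2\beta+1}=1+\tau$ gives a function admissible for $\tau$. This proves the lower bound. □

## §3 The sequential procedure and asymptotic results

We use a one-sided kernel of infinite order, modelled on Stieltjes' lognormal example in the moment problem. Let $\psi(t)=0$ for $t\le0$ and

$$\psi(t)=(2\pi)^{-3/2}\,t^{-1}\int_{-\pi}^{\pi}\exp\{-(\log t-\mathrm iy)^2/2\}\,dy,\qquad t>0 .$$

This function is real and smooth on $\mathbb R$. It and each of its derivatives are $O(\exp\{-(\log t)^2/3\})$ at $0$ and at $\infty$. Its $j$th moment is $(2\pi)^{-1}e^{j^2/2}\int_{-\pi}^\pi e^{\mathrm ijy}dy$, which equals $1$ for $j=0$ and $0$ for $j=1,2,\dots$. Put $\psi_h=h^{-1}\psi(\cdot/h)$.

Let $\mathbf V$ be the rational linear span of the functions $(\psi_y-\psi_{2y})(\cdot-z)$, with $y>0$ and $z$ rational. Let $\mathbf V_+$ be the span of those with $z\ge0$. A *test* is a triple $(s,W,W')$, where $s\in(0,1]$ is rational and $(W,W')$ is a pair from $\mathbf V_+\times\mathbf V$ rescaled so that

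$$s\|W\|_2^2+(1-s)\|W'\|_2^2=1 .$$

The prime on $W'$ is only a label. If $s=1$ we take $W'=0$ and call the test *one-sided*. Enumerate the tests, beginning with the one-sided test for which $W$ is proportional to $\psi-\psi_2$. The *size* of a test is the finite number

$$\sup_t\,(|W(t)|+|W'(t)|)\exp\{\tfrac14\log^2(1+|t|)\}.$$

Units with index in $\mathbf K=\{\lceil\exp\sqrt j\,\rceil:j\ge1\}$ are run to failure. Occasional forced runs go back to Bather (1977). After each unit $k\in\mathbf K$ a *review* produces an estimate $\phi_k^*$ and an overshoot $d_k\ge0$. These are kept until the next review, which defines $\phi_n^*$ and $d_n$ for all $n$. For $i\notin\mathbf K$ set

$$T_i=\phi_{i-1}^*+d_{i-1}. \tag{3.1}$$

There are $\log^2n+O(1)$ reviews up to $n$, and the ratio of consecutive review times tends to one.

At review $k$ let

$$J=\lfloor\log\log k\rfloor,\qquad I_k=\{i:k/\log k<i\le k\},\qquad N=|I_k| .$$

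Let $\mathbf H_k$ be the set of powers of two in $[k^{-1/3},k^{-a}/\log k]$, with least element $h_0$. The tests *in use* are those among the first $J$ that have size at most $J$ and $W'=0$ on $(-\infty,-J]$. Every test is eventually in use. Fix $k_0$ such that, for $k\ge k_0$, these sets are nonempty and the first test is in use. Before the first review $k\ge k_0$, take $\phi^*=1$ and $d=0$. From then on a review has four steps.

**Step 1.** Let $x=x_k$ be the largest multiple of $k^{-1/3}$ not exceeding $\min_{i\in I_k}\phi^*_{i-1}$. The empirical distribution function $\hat F$ of $\{X_i:i\in I_k\}$ is observed on $[0,x]$. Let $\hat S$ and $\hat R$ be the corresponding versions of $S$ and $R$, and put

$$\hat f_h(x)=\int\psi_h(x-y)\,d\hat F(y),\qquad \bar f=\hat f_{h_0}(x)^+,\qquad \hat b=\hat f'_{k^{-1/5}}(x)+\hat R(x)\bar f/c .$$

**Step 2.** For $h\in\mathbf H_k$ and each test in use, put

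$$\hat\theta=\frac1{N\sqrt h}\Big\{\sum_{i\in I_k,\ i\le sk}W\Big(\frac{x-X_i}h\Big)+\sum_{i\in I_k,\ i>sk}W'\Big(\frac{x-X_i}h\Big)\Big\}.$$

The test is *available* if $T_i\ge x+Jh$ for every $i$ in the second sum. In that case $\hat\theta$ is observed. One-sided tests are always available.

There is an *alarm* at scale $h$ if some available test has

$$N\hat\theta^2\ge2\bar f\log(k^{-a}/h). \tag{3.2}$$

There is a *warning* at scale $h$ if $h^3<k^{\kappa-a-1}$ and some one-sided test has

$$N\hat\theta^2\ge2\bar f\log(k^{1-\kappa}h^2). \tag{3.3}$$

Let $d_k$ be $2J$ times the largest scale with a warning, or zero if there is none. When $\kappa=a$ there are no warnings.

**Step 3.** Let $\hat h$ be the smallest scale with an alarm, or $\max\mathbf H_k$ if there is none. This is a selection rule of Lepski's type. Put

$$\hat f=J^{-1}\sum_{j=1}^J\hat f_{2^{-j}\hat h}(x),\qquad \Phi_k(y)=x-\{y-\hat R(x)\hat S(x)/c\}/\hat b , \tag{3.4}$$

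with $\Phi_k\equiv x$ if $x=0$ or $\hat b\le0$.

**Step 4.** Form the empirical version of $R$ from the lifetimes with index in $\mathbf K\cap[1,k]$. Let $\pi_k$ be its least minimizer on $\{j/J^2:1\le j\le J^3\}$. Let $\phi_k^*$ be the point of $[\max(\pi_k-1/J,J^{-2}),\ \pi_k+1/J]$ nearest to $\Phi_k(\hat f)$.

The procedure depends on $a$, $\kappa$ and the two costs, but not on the smoothness class. The assumptions are as follows.

**A1.** $F$ is continuous, $F(0)=0$, and the mean is finite. The function $R$ has a unique minimizer $\phi$ in $(0,\infty]$, and $\phi<\infty$.

**A2.** Near $\phi$, $F$ has a continuously differentiable density $f$, and $b=f'(\phi)+f(\phi)^2/S(\phi)>0$.

**A3.** The $F_n$ are continuous life distributions with $\sup|F_n-F|+\int|F_n-F|\to0$. They have densities $f_n$ on a fixed neighborhood of $\phi$ and, for some finite $L\ge0$,

$$\lim_{\epsilon\downarrow0}\ \limsup_n\ \rho(f_n;(\phi-\epsilon,\phi+\epsilon))\le L .$$

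**A4.** $f$ is infinitely differentiable near $\phi$.

**Remarks.** A1 forces $S(\phi)>0$, and then $f(\phi)=R(\phi)S(\phi)/c>0$. A2 says that the failure rate has positive slope at $\phi$. Both A1 and A2 follow from the hypotheses of Theorem 3.2 of Frees and Ruppert. We do not need their unimodality of $R$, higher moments or global smoothness.

A bound for every sequence in A3 gives a uniform bound over shrinking neighborhoods of $F$. If $f$ has $r\ge2$ continuous derivatives near $\phi$, the constant sequence $F_n=F$ satisfies A3 with $\beta=r$ and $L=0$.

For $\gamma>a$ define

$$\varepsilon_n=\Big(\frac{\log n}n\Big)^{1-\gamma},\qquad B=2(\gamma-a)f(\phi),\qquad \tau=\min\Big\{1,\frac{(1-2\gamma-\kappa)^+}{\gamma-a}\Big\},$$

$$V=\omega_\tau^2\,L^{2\gamma}B^{1-\gamma}/b^2. \tag{3.5}$$

Note that $\tau=1$ when $\kappa=a$.

**Theorem 3.1.** *Assume A1 and A2, and use the procedure above with $0\le a<1/3$ and $a\le\kappa<1$.*

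*(i) Under A4, (1.3) holds with $\hat\phi_n=\phi_n^*$.*

*(ii) For every $\rho$ with $\gamma>a$ and every sequence satisfying A3,*

$$\limsup_n\ \varepsilon_n^{-1}E_{F_n}\{\phi_n^*-\phi(F_n)\}^2\le V .$$

*(iii) If in addition $\kappa=a$, then*

$$\limsup_n\ (n\varepsilon_n)^{-1}\mathrm{Reg}_n(F_n)\le cbV/2 .$$

**Theorem 3.2.** *Assume A1, A2 and A4. Let $0\le a<\gamma$, $a\le\kappa<1$, $L>0$ and $0<\eta<1$. There is a sequence satisfying A3 with the following properties.*

*(i) For any policy and estimators that satisfy (1.3) at the single distribution $F$,*

$$\liminf_n\ \varepsilon_n^{-1}E_{F_n}\{\hat\phi_n-\phi(F_n)\}^2\ge(1-\eta)V .$$

*If $\tau=0$, the bound on regret in (1.3) is not needed.*

*(ii) If $\kappa=a$, any policy with $\mathrm{Reg}_n(F)\le n^{a+o(1)}$ has*

$$\liminf_n\ (n\varepsilon_n)^{-1}\mathrm{Reg}_n(F_n)\ge(1-\eta)\,cbV/2 .$$

*The policies and estimators may depend on $n$, $F$, $\rho$ and $L$.*

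**Theorem 3.3.** *Assume A1 and A2, and let $f$ have $r\ge2$ continuous derivatives near $\phi$. For $C>0$ put $\tilde\phi_n=\Phi_k(\hat f_h(x_k))$, where $k$ is the last review up to $n$ and $h=Ck^{-1/(2r+1)}$. Then $\phi_n^*\to\phi$ a.s., and*

$$n^{r/(2r+1)}(\tilde\phi_n-\phi)\to_D N\big(0,\ f(\phi)\|\psi\|_2^2/(Cb^2)\big).$$

*If $a=\kappa=0$, then also $\mathrm{Reg}_n(F)=o\{n^{1/(2r+1)}(\log n)^{2r/(2r+1)}\}$.*

Theorems 3.1 and 3.2 show that $V$ is exact and, with Theorem 2.1, that both boundaries between the three regimes are sharp. They also show that the logarithm in $\varepsilon_n$ is unavoidable under (1.3). In Theorem 3.3, $r$ and $C$ enter only the reported estimator and have no effect on the policy. The limiting variance can be made as small as desired without introducing bias.

## §4 An explicit case

Let $\rho(w)=\|w^{(m)}\|_2$, so that $\gamma=1/(2m)$. Kalyabin (2004) proved that the best constant in

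$$w(0)^2\le A\int_0^\infty\{w^2+(w^{(m)})^2\}$$

is $A=1/\sin(\pi/2m)$. A function on the half-line extends to the line, with the same seminorm, by its Taylor polynomial of degree $m-1$. For the integral over the whole line, Fourier inversion and the Cauchy–Schwarz inequality give the best constant $(2\pi)^{-1}\int(1+\xi^{2m})^{-1}d\xi=A/(2m)$. Optimizing over dilations yields

$$\omega_1^2=\frac{2m\,(2m-1)^{\gamma-1}}{\sin(\pi/2m)},\qquad \omega_0^2=\frac{\omega_1^2}{2m}.$$

Thus the cheapest policies lose exactly a factor $2m$ in mean square error against uncensored sampling. For $m=2$ and $a=0$, this factor is $4$ when $\kappa\le1/4$ and $1$ when $\kappa\ge1/2$.

For $a=\kappa=0$, the local minimax regret is asymptotic to

$$\frac{c\,m\,L^{1/m}}{b\sin(\pi/2m)}\Big\{\frac{f(\phi)\log n}{m(2m-1)}\Big\}^{1-1/(2m)}n^{1/(2m)} .$$

The Weibull example of Frees and Ruppert satisfies A1, A2 and A4. There the regret of this procedure is $n^{o(1)}$, while their overshoot with $r=2$ costs order $n^{3/5}$.

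These results have limits. They are asymptotic, the procedure stores past data, and no claim is made about small samples. The case $r=1$ is not covered. When $\kappa>a$, the bound $n^{\kappa+o(1)}$ is asserted only under A4, since rougher densities can set off warnings and cost more.

## §5 Appendix

We use two standard inequalities. The empirical distribution function of $N$ independent observations from $F$ is farther than $y$ from $F$ in supremum norm with probability at most $2e^{-2Ny^2}$ (Massart, 1990).

Next, let $\bar\xi$ be the centered average of $N$ independent variables bounded by $M$, whose second moments have average at most $\sigma^2$. Bernstein's inequality states that

$$P(|\bar\xi|\ge y)\le2\exp\{-Ny^2/(2\sigma^2+2My)\}. \tag{5.1}$$

By integration, any $m\ge2$ such averages satisfy

$$E\max\bar\xi^2\le K\{\sigma^2\log m/N+(M\log m/N)^2\}. \tag{5.2}$$

Throughout, $K$ denotes positive constants. Put $\alpha=\min(\beta-1,1)$ and $r'=\lceil\beta\rceil-1$.

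Assume A1–A3. By (2.1) there is an interval $U$ centered at $\phi$ on which, for large $n$, the derivatives of $f_n$ up to order $r$ are uniformly bounded and $f_n'$ is uniformly $\alpha$-Hölder. Hence $f_n\to f$ in $C^1(U)$. The functions $1/R$ belonging to the $F_n$ converge uniformly on $(0,\infty]$, and in $C^2$ near $\phi$. With $G=f-RS/c$, we have

$$R'=cG\Big/\int_0^tS,\qquad G(\phi)=0,\qquad G'(\phi)=b,\qquad D''(\phi)=cb .$$

So for large $n$ the distribution $F_n$ satisfies A1 and A2, and its values of $\phi$, $f(\phi)$ and $b$ converge to those of $F$.

Until the end of Lemma 5.2, $F$ stands for any one of these $F_n$, with its own $\phi$, $f$ and $b$. All bounds as $k\to\infty$ are uniform in this choice. Both $D(t)$ and $1/R(\phi)-1/R(t)$ lie between constant multiples of $\min\{1,(t-\phi)^2\}$.

Regard the statistics of §3 as functions of a nonrandom $x$ and of the complete lifetimes, whether or not they are observed. Write $f_h(x)$ and $\theta$ for the means of $\hat f_h(x)$ and $\hat\theta$. For $x$ in the middle half $U'$ of $U$ and $h\le1$,

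$$|f_h(x)-f(x)|\le Kh^\beta,\qquad |f_h'(x)-f'(x)|\le Kh^\alpha,\qquad |\theta|\le KJh^{\beta+1/2}. \tag{5.3}$$

To see this, expand $f$ on $U$ to degree $r'$, with remainder $O(|t|^\beta)$, and use the vanishing moments. The kernel tails outside $U$ contribute $O(h^j)$ for every $j$, multiplied by $J$ in the case of a test in use.

In the same way $E\psi_h(x-X)^2\le K/h$. For $h\in\mathbf H_k$, the terms averaged in $\hat\theta$ are bounded by $Jh^{-1/2}$, and their second moments have average

$$f(x)+O(J^2/\log k). \tag{5.4}$$

Let $\mathbf X_k$ be the set of multiples of $k^{-1/3}$ within $k^{-1/3}\log^3k$ of $\phi$. It has $O(\log^3k)$ elements. Note also that $2^J\le(\log k)^{0.7}$.

**Lemma 5.1.** *There are events $\Omega_k$, $k\in\mathbf K$, with $P(\Omega_k^c)=O(k^{-2})$, on which the following hold.*

*(a) $x_k\in\mathbf X_k$, $|\phi_k^*-\phi|\le k^{-1/3}\log^3k$, $\bar f=f(\phi)+o(1)$ and $\hat b=b+o(1)$.*

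*(b) $|\phi_k^*-\phi|\le|\Phi_k(\hat f)-\phi|$ and, uniformly in $y$,*

$$\Phi_k(y)-\phi=-\{y-f(x_k)\}/\hat b+o(k^{-\beta\gamma}).$$

*(c) For $h\in\mathbf H_k$ and every power of two $h'\le\hat h$,*

$$|f_{h'}(x_k)-f_h(x_k)|\le K\{\log k/(kh)\}^{1/2}\quad\text{if }h\le h', \tag{5.5}$$

$$|f_{h'}(x_k)-f(x_k)|\le Kh^\beta+K\{\log k/(kh)\}^{1/2}. \tag{5.6}$$

**Proof.** Let $E_k$ be the event on which the following hold, for all multiples $x$ of $k^{-1/3}$ in $U'$ and all powers of two $h\in[2^{-J}h_0,1]$:

- $|\hat f_h(x)-f_h(x)|\le K\{\log k/(kh)\}^{1/2}$;
- $|\hat f'_{k^{-1/5}}(x)-f'_{k^{-1/5}}(x)|\le Kk^{-1/5}(\log k)^{1/2}$;
- $\sup|\hat F-F|\le K(\log k/k)^{1/2}$;
- the empirical distribution function of Step 4 is within $J^{-5}$ of $F$.

For large $K$, the inequalities above give $P(E_k^c)=O(k^{-6})$. Let $\Omega_k$ be the intersection of the $E_l$ over reviews $l\in[\sqrt k,k]$.

On $E_k$, the empirical version of $1/R$ in Step 4 has error $O(J^{-4})$ on $(0,J]$. Hence $|\pi_k-\phi|\le KJ^{-2}$, and the interval of Step 4 contains $\phi$. This gives the first claim of (b), and $|\phi_k^*-\phi|\le2/J$.

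Suppose that $E_k$ holds and $x=x_k\in U'$. Then $|\bar f-f(x)|\le k^{-1/3}\log k$. At each scale $h<\hat h$ in $\mathbf H_k$ the first test raises no alarm. So $|\hat f_h-\hat f_{2h}|$, and hence $|f_h-f_{2h}|$, is at most $K\{\log k/(kh)\}^{1/2}$ at $x$. Summing a geometric series gives (5.5), and (5.3) then gives (5.6). Taking $h=h_0$ in (5.6) and adding the stochastic error yields

$$|\hat f-f(x)|\le k^{-1/3}\log k. \tag{5.7}$$

Put $z=|x-\phi|$. Then $G(x)=b(x-\phi)+O(z^{1+\alpha})$ and $\hat b=b+O(z^\alpha+k^{-\alpha/5}\log k)$. For small $z$ it follows that

$$\Phi_k(y)-\phi=-\{y-f(x)\}/\hat b+O\{z^{1+\alpha}+zk^{-\alpha/5}\log k+(\log k/k)^{1/2}\}. \tag{5.8}$$

We now iterate (5.8) on $\Omega_k$. For $1\le j\le j^*=\lceil(\log\log k)^2\rceil$ put

$$k_j=k/(2\log k)^j,\qquad \eta_j=k_j^{-1/3}\log^2k,\qquad y_j=\max\{|\phi_l^*-\phi|:\ l\in\mathbf K\cap[k_j,k]\}.$$

Then $k_j\ge\sqrt k$ and $y_j\le3/J$. Let $j<j^*$ and $z=\max(y_{j+1},\eta_{j+1})$. Every review $l\in[k_j,k]$ has $|x_l-\phi|\le2z$. Since $z\ge k^{-1/3}$, it also has $l^{-\alpha/5}\log l\le z^{\alpha/4}$. By (5.7) and (5.8), for large $k$,

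$$y_j\le Kz^{1+\alpha/4}+Kk_j^{-1/3}\log k\le\max(y_{j+1}^{1+\alpha/5},\eta_j).$$

The last step uses $z\to0$ and $\eta_{j+1}^{1+\alpha/5}\le\eta_j$. Because $(1+\alpha/5)^{j^*-1}/\log k\to\infty$, iteration gives $y_1\le\eta_1$. This proves (a), and so (c).

Finally, $\beta\gamma<1/2$ and $\beta\gamma-1/3=(\beta-1)/(6\beta+3)<\alpha/5$. Hence the remainder in (5.8) is $o(k^{-\beta\gamma})$ when $x\in\mathbf X_k$. This proves (b). □

Fix $h\in\mathbf H_k$ and $1\le z\le\log k$. Suppose that $N\theta^2=o(z)$, uniformly over $\mathbf X_k$ and the tests in use. Then (5.1), (5.4) and a union bound give

$$P(\Omega_k,\ \text{some test in use has }N\hat\theta^2\ge2\bar fz\text{ at scale }h)\le k^{o(1)}e^{-z}. \tag{5.9}$$

Here the term $My$ in (5.1) is $O(Jk^{-1/3}\log^{1/2}k)$. The bound concerns the complete lifetimes, so it holds however the policy decides which tests are available.

Write $\hat f-f(x_k)=\mathsf B_k+\mathsf N_k$, where

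$$\mathsf B_k=J^{-1}\sum_{j=1}^J\{f_{2^{-j}\hat h}(x_k)-f(x_k)\}.$$

**Lemma 5.2.** *If $\gamma>a$, then $\mathsf B_k^2\le K\varepsilon_k$ on $\Omega_k$, and*

$$E(\phi_k^*-\phi)^2\le b^{-2}E(\mathsf B_k^2;\Omega_k)+o(\varepsilon_k).$$

**Proof.** Put $h^*=(\log k/k)^\gamma$. The first claim is (5.6) with $h$ of order $h^*$. Off $\Omega_k$ the squared error is $O(J^2)$. By Lemma 5.1, it remains to show that $E(\mathsf N_k^2;\Omega_k)=o(\varepsilon_k)$.

For $h\le h^*/J$, (5.3) gives $N\theta^2=o(\log k)$, while $\log(k^{-a}/h)\ge\frac12(\gamma-a)\log k$. By (5.9), $P(\Omega_k,\hat h=h)\le k^{a+o(1)}h$. On this event $\mathsf N_k^2\le K2^J\log k/(kh)$. These scales therefore contribute at most $k^{a-1+o(1)}=o(\varepsilon_k)$ in total.

If $\hat h>h^*/J$, then $|\mathsf N_k|$ is at most the maximum of $|\hat f_h(x)-f_h(x)|$ over $x\in\mathbf X_k$ and powers of two $h\in[2^{-J}h^*/J,1]$. There are $O(\log^4k)$ such variables. By (5.2), the expected square of their maximum is at most

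$$KJ^22^J/(kh^*)=KJ^22^J\varepsilon_k/\log k=o(\varepsilon_k).\qquad\square$$

The next lemma identifies what the tests measure. Write $\langle W,v\rangle=\int Wv$.

**Lemma 5.3.** *Let $v$ be continuous with $|v(t)|\le K(1+|t|)^\beta$. Let $\sigma_+$ and $\sigma$ be the suprema of $|\langle W,v\rangle|/\|W\|_2$ over nonzero $W$ in $\mathbf V_+$ and $\mathbf V$, respectively. If $\sigma_+<\infty$, there is a polynomial $P$ of degree at most $r$ such that $w=v-P$ satisfies*

$$p(w)=\sigma_+^2,\qquad p(w)+q(w)=\sigma^2 ,$$

*where $\sigma$ may be infinite.*

**Proof.** The Riesz theorem gives $w_0\in L^2(0,\infty)$, of norm at most $\sigma_+$, such that $Q=v-w_0$ is orthogonal to $\mathbf V_+$. By continuity, $\int\psi_y(t-z)Q(t)\,dt$ is unchanged when $y$ is halved, for all $y>0$ and $z\ge0$. Halving repeatedly shows that it equals $Q(z)$ for almost every $z>0$.

The $(r+1)$th derivative of this integral in $z$ is $O(y^{\beta-r-1})$ as $y\to\infty$. So $Q$ agrees almost everywhere on $(0,\infty)$ with a polynomial $P$ of degree at most $r$, and $p(w)\le\sigma_+^2$.

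If $\sigma<\infty$, the same argument on $\mathbb R$ gives a polynomial within $L^2(\mathbb R)$-distance $\sigma$ of $v$. It equals $P$, since the difference is square integrable on $(0,\infty)$. Thus $p(w)+q(w)\le\sigma^2$. The reverse inequalities follow from the Cauchy–Schwarz inequality, because $\mathbf V$ annihilates polynomials. □

**Proof of Theorem 3.1.** We begin with (ii) and (iii). The case $L=0$ follows by letting $L\downarrow0$, so assume $L>0$. It suffices to prove the bounds along a further subsequence of any given subsequence.

Write $\phi_n=\phi(F_n)$. Let $h_n$ be a power of two within a factor of two of $(\log n/n)^\gamma$. Let $P_n$ be the Taylor polynomial of $f_n$ at $\phi_n$, of degree $r'$. The functions

$$v_n(t)=h_n^{-\beta}(f_n-P_n)(\phi_n-h_nt),\qquad \phi_n-h_nt\in U,$$

satisfy $|v_n(t)|\le K|t|^\beta$ and $|v_n'(t)|\le K|t|^{\beta-1}$. Pass to a subsequence on which $v_n\to v$ locally uniformly and $nh_n^{2\beta+1}/\log n\to\lambda\in(0,\infty)$. By A3 and lower semicontinuity, $\rho(v)\le L$. Also $h_n^{2\beta}\sim\lambda^{1-\gamma}\varepsilon_n$.

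Apply Lemma 5.3 to $v$, and put $p=\lambda\sigma_+^2/B$. If $p<\infty$, also put $q=\lambda q(w)/B$, and note that $\rho(w)\le L$.

Fix $u\in(0,1]$. For reviews $l\in[un/2,n]$, every $x\in\mathbf X_l$ is within $o(h_n)$ of $\phi_n$. Dominated convergence gives, uniformly in these $l$ and $x$, and for fixed $A>0$,

$$h_n^{-\beta}\{f_{Ah_n}(x)-f_n(x)\}\to\langle\psi_A,v\rangle-v(0), \tag{5.10}$$

where the mean $f_{Ah_n}$ is taken under $F_n$. Likewise, for a fixed test at scale $h_n$,

$$h_n^{-\beta-1/2}\theta\to s\langle W,v\rangle+(1-s)\langle W',v\rangle .$$

There are $O(\log^5n)$ pairs $(l,x)$. By (5.2), the maximum of $N(\hat\theta-\theta)^2$ over them is $O_P(\log\log n)$. Hence, uniformly over these reviews,

$$\frac{N\hat\theta^2}{B\log n}=\frac ln\cdot\frac\lambda B\,\{s\langle W,v\rangle+(1-s)\langle W',v\rangle\}^2+o_P(1). \tag{5.11}$$

In the same units, the alarm threshold (3.2) at scale $h_n$ is $1+o_P(1)$. If $\tau<1$, then $3\gamma>1+a-\kappa$, so $h_n$ is eligible for a warning. The threshold (3.3) is then at most $\tau+o_P(1)$.

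Let $k$ be the last review up to $\lceil un\rceil$. We need two bounds on $\mathsf B_k$, both on $\Omega_k$. First, an alarm at scale $h_n$ implies $\hat h\le h_n$, and then (5.3) gives

$$|\mathsf B_k|\le Kh_n^\beta/J. \tag{5.12}$$

Second, if $p<\infty$, then whether or not there is an alarm,

$$|\mathsf B_k|\le\{|w(0)|+o(1)\}\,h_n^\beta. \tag{5.13}$$

To prove (5.13), fix a large power of two $A$ and split the $J$ terms of $\mathsf B_k$ by their bandwidth $h'$.

- Terms with $h'\le h_n/A$ are at most $KA^{-\beta}h_n^\beta$ in absolute value, by (5.3).
- At most $2\log_2A$ terms have $h_n/A<h'<Ah_n$. By (5.6) they contribute $o(h_n^\beta)$ to the average.
- By (5.5) and (5.10), terms with $h'\ge Ah_n$ are at most $\{|\langle\psi_A,w\rangle-w(0)|+KA^{-1/2}+o(1)\}h_n^\beta$ in absolute value.

Since $|\langle\psi_A,w\rangle|\le A^{-1/2}\|\psi\|_2\,\sigma_+$, letting $A\to\infty$ proves (5.13).

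*Part (ii).* Let $k$ be the last review up to $n$. There are three cases.

Suppose $p>1$, possibly $p=\infty$. By (5.11), some one-sided test raises an alarm at scale $h_n$ with probability tending to one. Lemma 5.2 and (5.12) show that the mean square error is $o(\varepsilon_n)$.

Suppose $p\le1$ but $\mathcal I_\tau(p,q)>1$. Then $\tau<p$, and there is a rational $s\in(\tau/p,1)$ with $p+(1-s)q>1$. Since $sp>\tau$, (5.11) shows that, with probability tending to one, there is a warning at scale $h_n$ at every review from the last one up to $sk$ through $k$. Each such review $l$ has

$$d_l\ge2\lfloor\log\log l\rfloor h_n\ge Jh_n .$$

Also $\phi^*_{i-1}\ge x_k$ for $i\in I_k$. So at review $k$ all tests in use with this $s$ are available at scale $h_n$. Over all tests with this $s$,

$$\sup\frac\lambda B\{s\langle W,v\rangle+(1-s)\langle W',v\rangle\}^2=\frac\lambda B\{s\sigma_+^2+(1-s)\sigma^2\}=p+(1-s)q>1 .$$

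Thus some fixed test raises an alarm with probability tending to one, and the mean square error is again $o(\varepsilon_n)$.

Finally, suppose $\mathcal I_\tau(p,q)\le1$. With $y^{2\beta+1}=B/(\lambda L^2)$, the function $L^{-1}y^{-\beta}w(y\,\cdot)$ is admissible in (2.2). Hence $\lambda^{1-\gamma}w(0)^2\le b^2V$, and (5.13) and Lemma 5.2 give (ii).

*Part (iii).* Here $d_k=0$ and $\tau=1$. If $up>1$, then (5.11) and (5.12) show that the mean square error at time $\lceil un\rceil$ is $o(\varepsilon_n)$. If $up\le1$, then (2.3) gives $\lambda^{1-\gamma}w(0)^2\le b^2Vp^{1-\gamma}$. Therefore

$$\limsup_n\ \varepsilon_n^{-1}E_{F_n}(\phi^*_{\lceil un\rceil}-\phi_n)^2\le Vp^{1-\gamma}I(up\le1),$$

the right side being zero if $p=\infty$.

By Lemmas 5.1 and 5.2 and a Taylor expansion of $D$, uniformly in large $n$ as $i\to\infty$,

$$E_{F_n}D(\phi_i^*)\le\tfrac12c\,b(F_n)\,E_{F_n}(\phi_i^*-\phi_n)^2+o(\varepsilon_i)\le K\varepsilon_i .$$

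The initial and the forced units contribute $O(\log^2n)$ to the regret. Since $\varepsilon_{\lceil un\rceil}/\varepsilon_n\le u^{\gamma-1}$, which is integrable on $(0,1]$, the reverse Fatou lemma gives

$$\limsup_n\frac{\mathrm{Reg}_n(F_n)}{n\varepsilon_n}\le\frac{cbV}2\int_0^1p^{1-\gamma}I(up\le1)\,du\le\frac{cbV}2 .$$

*Part (i).* Under A4 the constant sequence satisfies A3 for every $\beta$. Letting $\gamma\downarrow a$ in Lemma 5.2 gives the first bound in (1.3).

Warnings occur only at scales $h<k^{-(1+a-\kappa)/3}$, and this exponent is positive. Applying (5.3) with a sufficiently large $\beta$ shows that $N\theta^2\to0$ uniformly at these scales. By (5.9),

$$P(\Omega_k,\ \text{warning at scale }h)\le k^{\kappa-1+o(1)}h^{-2}.$$

This bound is trivial when $\log(k^{1-\kappa}h^2)<1$. Summing over scales gives $Ed_k^2\le k^{\kappa-1+o(1)}$. Since $D(t)\le K(t-\phi)^2$ and $a\le\kappa$, the regret is at most $n^{\kappa+o(1)}$. □

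For the lower bounds we need nearly extremal functions with compact support.

**Lemma 5.4.** *For $0<\eta<1$ there is a compactly supported $w$ with*

$$\int w=0,\qquad \rho(w)\le1,\qquad \mathcal I_\tau(p(w),q(w))<1,\qquad w(0)^2\ge(1-\eta)\omega_\tau^2 .$$

**Proof.** Multiply a nearly extremal function in (2.2) by a constant slightly below one. This gives $w$ with $\rho(w)<1$, $\mathcal I_\tau<1$ and the required value at zero. By (2.1), the functions $w,\dots,w^{(r)}$ are bounded on each half-line on which $w$ is square integrable. If $\beta=r$, zero lies between the essential infimum and supremum of $w^{(r)}$ on $(0,\infty)$, because $w^{(r-1)}$ is bounded there.

If $q(w)=\infty$, then $p(w)\le\tau$, so $\mathcal I_\tau$ does not involve the negative half-line. In that case replace $w$ there by its Taylor polynomial at zero of degree $r'$. This does not increase $\rho$. In all cases we now have $|w^{(j)}(t)|\le K(1+|t|)^{r'-j}$ for $j\le r'$.

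Let $\chi_A=\chi(\cdot/A)$, where $0\le\chi\le1$ is smooth, equals one on $[-1,1]$ and vanishes outside $[-2,2]$. We claim that $\rho(\chi_Aw)\le\rho(w)+o(1)$ as $A\to\infty$. Put $e_A=(\chi_Aw)^{(j)}-\chi_Aw^{(j)}$, with $j=r$ in the Hölder case and $j=m$ in the Sobolev case, and apply Leibniz' rule.

- *Hölder case, $\beta>r$.* Here $|e_A|\le K$, $|e_A'|\le K/A$, and $w^{(r)}$ is bounded. The seminorm increases by $O(A^{r-\beta})$ at most.
- *Hölder case, $\beta=r$.* Here $|e_A|\le K/A$. Multiplication by $\chi_A$ does not enlarge the oscillation of $w^{(r)}$, by the remark above.
- *Sobolev case.* Here $|e_A|\le K/A$ and $e_A$ vanishes outside $[-2A,2A]$, so $\|e_A\|_2\to0$.

The cutoff increases neither $p$ nor $q$. Fix a large $A$. To remove the integral, subtract $(\int\chi_Aw)\,y^{-1}\chi_0(\cdot/y)$, where $\chi_0$ is smooth, supported in $(-2,-1)$ and has integral one. As $y\to\infty$, the seminorm and the $L^2$ norm of this correction tend to zero. □

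**Proof of Theorem 3.2.** The argument is a change of measure in the manner of Lai and Robbins (1985) and Lepski (1990), applied first to the design and then to the estimator.

Take $w$ from Lemma 5.4, and write $p=p(w)>0$ and $q=q(w)$. Put

$$\ell=(\gamma-a)\log n,\qquad h^{2\beta+1}=\frac{B\log n}{L^2n},\qquad dF_n(t)=dF(t)+Lh^\beta w\Big(\frac{\phi-t}h\Big)dt .$$

For large $n$ this is a life distribution. It agrees with $F$ outside an $O(h)$ neighborhood of $\phi$, and $\sup|F_n-F|=O(h^{\beta+1})$. By A4 the seminorm of $f$ on $(\phi-\epsilon,\phi+\epsilon)$ tends to zero with $\epsilon$, so A3 holds.

The function $G$ belonging to $F_n$ takes the value $Lh^\beta w(0)+O(h^{\beta+1})$ at $\phi$. Hence $\Delta=|\phi(F_n)-\phi|$ satisfies

$$\Delta^2/\varepsilon_n\to w(0)^2L^{2\gamma}B^{1-\gamma}/b^2\ge(1-\eta)V. \tag{5.14}$$

Given $T_i=t$, write the likelihood ratio of $(Z_i,\delta_i)$ under $F_n$ against $F$ as $1+\xi$. Then $\xi=(f_n-f)(Z_i)/f(Z_i)$ for a failure and $\xi=(F-F_n)(t)/S(t)$ for a planned replacement, with $\xi=0$ outside the perturbed neighborhood. Uniformly in $t$, we have $\sup|\xi|\to0$, $E_F\xi=0$ and

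$$E_F\xi^2=\frac{2\ell}n\Big\{\int_{(\phi-t)/h}^\infty w^2+o(1)\Big\}.$$

Under $F_n$, the variable $\log(1+\xi)$ therefore has mean $\{\frac12+o(1)\}E_F\xi^2$ and second moment $O(\ell/n)$.

Call unit $i$ *long* if $T_i>\phi+h/\log n$. The integral above is at most $p+q$ for a long unit and at most $p+o(1)$ for any other. Let $M_j$ be the number of long units among the first $j$, and let $\Lambda_j$ be the log likelihood ratio of the first $j$ observations. Doob's inequality shows that, with $F_n$-probability tending to one,

$$\Lambda_j\le(jp+M_jq)\ell/n+o(\ell)\quad\text{for all }j\le n .$$

Let $\nu\le n$ be a stopping time. Let $A$ be an event determined by time $\nu$, on which $\nu p+M_\nu q\le zn+O(1)$. Changing measure at time $\nu$ gives

$$P_{F_n}(A)\le e^{(z+o(1))\ell}P_F(A)+o(1). \tag{5.15}$$

*Part (i).* We first show that, under $F_n$,

$$M_n/n\le(1-\tau/p)^++o_P(1). \tag{5.16}$$

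This is trivial if $\tau=0$. Otherwise choose $0<s<\min(1,\tau/p)$ and $\zeta>0$ with $sp+\zeta q<\tau$. Let $A=\{M_{\lfloor sn\rfloor}\ge\zeta n\}$. Under $F$ each long unit has $D(T_i)\ge h^2/(K\log^2n)$. By (1.3) and Markov's inequality,

$$P_F(A)\le n^{\kappa-1+2\gamma+o(1)}\le e^{-(\tau-o(1))\ell}.$$

Stop when $M_j$ first reaches $\zeta n$, or at $\lfloor sn\rfloor$ if that comes first. Then (5.15) gives $P_{F_n}(A)\to0$. Letting $s\uparrow\min(1,\tau/p)$ and $\zeta\downarrow0$ proves (5.16).

Since $\mathcal I_\tau(p,q)<1$, there is $y>(1-\tau/p)^+$ with $p+yq<1$. For $0<\zeta<1$ let

$$A=\{M_n\le yn,\ |\hat\phi_n-\phi|>\zeta\Delta\}.$$

By (1.3) and (5.14), $P_F(A)\le n^{a-\gamma+o(1)}=e^{-(1-o(1))\ell}$. So (5.15), with $\nu=n$, gives $P_{F_n}(A)\to0$. Together with (5.16), this shows that $|\hat\phi_n-\phi(F_n)|\ge(1-\zeta)\Delta$ with $F_n$-probability tending to one. Now use (5.14) and let $\zeta\downarrow0$.

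*Part (ii).* Choose $0<\zeta<1$ with $p+\zeta q<1$. Call unit $i$ *stray* if $|T_i-\phi|>\zeta\Delta$. Since $\Delta=O(h^\beta)$ and $\beta>1$, every long unit is stray for large $n$.

Let $A$ be the event that at least $\zeta n$ of the first $n$ units are stray. Then

$$P_F(A)\le K\,\mathrm{Reg}_n(F)/(\zeta^3n\Delta^2)\le e^{-(1-o(1))\ell}.$$

Stop when the number of stray units first reaches $\zeta n$, or at $n$. By (5.15), $P_{F_n}(A)\to0$. Off $A$, at least $(1-\zeta)n$ units have $|T_i-\phi(F_n)|\ge(1-\zeta)\Delta$. Therefore

$$\mathrm{Reg}_n(F_n)\ge\{1-o(1)\}(1-\zeta)^3\,n\,cb\,\Delta^2/2 .$$

Use (5.14) and let $\zeta\downarrow0$. □

**Proof of Theorem 3.3.** The constant sequence satisfies A3 with $\beta=r$ and $L=0$. Strong consistency follows from Lemma 5.1(a) and the Borel–Cantelli lemma. The regret bound is Theorem 3.1(iii).

By Lemma 5.1(b), it remains to find the limit law of $k^{r\gamma}\{\hat f_h(x_k)-f(x_k)\}$. Since $f^{(r)}$ is continuous and the moments of $\psi$ of orders $1,\dots,r$ vanish, $f_h(x)-f(x)=o(h^r)$ uniformly near $\phi$.

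Put $Y(x)=\hat f_h(x)-f_h(x)$. For $x\in\mathbf X_k$ we have $|x-\phi|=o(h)$, and the mean value theorem gives

$$\operatorname{Var}\{Y(x)-Y(\phi)\}\le K(x-\phi)^2/(kh^3).$$

As $\gamma<1/3$, the sum of these variances over $\mathbf X_k$ is $o\{1/(kh)\}$. Hence $Y(x_k)=Y(\phi)+o_P\{(kh)^{-1/2}\}$.

Finally, $Nh\operatorname{Var}Y(\phi)\to f(\phi)\|\psi\|_2^2$, and the summands of $(Nh)^{1/2}Y(\phi)$ are bounded by $K(Nh)^{-1/2}$. Lindeberg's theorem applies, and $Nh\sim Cn^{2r\gamma}$ gives the stated variance. □

## REFERENCES

Aras, G., Whitaker, L. R. and Wu, Y. (1993). Sequential nonparametric estimation of an optimal age replacement policy: a simulation study. *Comm. Statist. Simulation Comput.* 22.

Arunkumar, S. (1972). Nonparametric age replacement policy. *Sankhyā A* 34, 251–256.

Barlow, R. E. and Proschan, F. (1965). *Mathematical Theory of Reliability.* Wiley, New York.

Bather, J. A. (1977). On the sequential construction of an optimal age replacement policy. *Bull. Int. Statist. Inst.* 47, 253–266.

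Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24, 2524–2535.

Bubeck, S., Munos, R. and Stoltz, G. (2011). Pure exploration in finitely-armed and continuous-armed bandits. *Theoret. Comput. Sci.* 412, 1832–1852.

Butucea, C. (2001). Exact adaptive pointwise estimation on Sobolev classes of densities. *ESAIM Probab. Statist.* 5, 1–31.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.

Frees, E. W. and Ruppert, D. (1985). Sequential nonparametric age replacement policies. *Ann. Statist.* 13, 650–662.

Ganesaraman, A. and Kulkarni, V. (2026). Data driven block replacement scheduling. arXiv:2607.15229.

Hadiji, H. (2019). Polynomial cost of adaptation for X-armed bandits. arXiv:1905.10221.

Kalyabin, G. A. (2004). Sharp constants in inequalities for intermediate derivatives (the Gabushin case). *Funktsional. Anal. i Prilozhen.* 38(3), 29–38.

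Klemelä, J. and Tsybakov, A. B. (2001). Sharp adaptive estimation of linear functionals. *Ann. Statist.* 29, 1567–1600.

Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6, 4–22.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

Lepski, O. V. and Spokoiny, V. G. (1997). Optimal pointwise adaptive methods in nonparametric estimation. *Ann. Statist.* 25, 2512–2546.

Locatelli, A. and Carpentier, A. (2018). Adaptivity to smoothness in X-armed bandits. *Proc. 31st Conference on Learning Theory.*

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1269–1283.

Moradi, P., Arts, J., Drent, M. and Drent, C. (2026). Risk or replace: efficient asymptotics for data-driven maintenance. arXiv:2606.14706.

Tsybakov, A. B. (1998). Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.* 26, 2420–2469.
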